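# A Short Proof of the Lower Bound for Testing Grainedness of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $[n]$ is *$m$-grained* if all its probabilities are integer multiples of $1/m$. Canonne, Sen and Yang (ITCS 2025) proved that testing this property requires $\Omega(m/\log m)$ samples when $n$ is large, $m=O(n)$, and the distance parameter $\varepsilon$ is a sufficiently small constant. We give a short, self-contained proof of their theorem. It matches moments on the integers $0$, $1$ and $k^2+2$, and then changes the input one coordinate at a time. It needs no Chebyshev polynomials, no rounding of roots and no Poissonization.

The same argument gives a lower bound of $\Omega(m/(\varepsilon\log m))$ when $m$ is large, $n\ge m$ and $1/\ln m\le\varepsilon\le 1/20$.

**Keywords and phrases** Distribution testing, Grained distributions, Moment matching, Lower bounds

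## 1 Introduction

In distribution testing, an algorithm receives independent samples from an unknown distribution $D$ over $[n]=\{1,\dots,n\}$ and has to decide whether $D$ has a given property $\Pi$. The algorithm is an *$\varepsilon$-tester* for $\Pi$ if

- it accepts with probability at least $2/3$ whenever $D\in\Pi$; and
- it rejects with probability at least $2/3$ whenever $\mathsf{d_{TV}}(D,Q)>\varepsilon$ for every $Q\in\Pi$.

Here $\mathsf{d_{TV}}(D,Q)=\frac12\sum_i|D(i)-Q(i)|$ is the total variation distance. The basic question is how many samples such an algorithm needs in the worst case.

#### Grainedness of distributions

We call $D$ *$m$-grained* if $mD(i)$ is an integer for every $i$. Equivalently, $D$ describes the label of a random ball from an urn of $m$ balls. Goldreich and Ron [4] showed that, for $m=\Theta(n)$, testing this property takes $\Omega(m^c)$ samples for every constant $c<1$, and they conjectured the bound $\Omega(m/\log m)$. Canonne, Sen and Yang [2, Theorem 1.1] proved the conjecture. The purpose of this paper is to give a simpler proof of their theorem, in the following explicit form.

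▶ **Theorem 1.1.** *There is an absolute constant $m_0$ such that, whenever $m\ge m_0$, $n\ge2$ and*
$$0<\varepsilon<\frac{\min(n-1,\lfloor m/4\rfloor)}{4m},$$
*every $\varepsilon$-tester for $m$-grainedness over $[n]$ takes more than $m/(8\ln m)$ samples.*

*In particular, for every $C\ge 1$, all sufficiently large $n$, all $2\le m\le Cn$ and all $0<\varepsilon\le 1/(20C)$, the sample complexity is $\Omega(m/\log m)$.*

The admissible $\varepsilon$ has to shrink as $C$ grows. Indeed, rounding down $n-1$ of the probabilities and giving the excess to the last element shows that every distribution is within $n/m$ of an $m$-grained one.

#### Dependence on the distance parameter

The dependence of the sample complexity on $\varepsilon$ was left open in [2]. A small addition to our proof gives the following partial answer.

▶ **Theorem 1.2.** *Let $m$ be sufficiently large, $n\ge m$ and $1/\ln m\le\varepsilon\le1/20$. Then every $\varepsilon$-tester for $m$-grainedness over $[n]$ takes more than $m/(320\,\varepsilon\ln m)$ samples.*

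### 1.1 Overview of our techniques

We fill an urn of $2m$ balls by giving each of $N$ labels an independent random number of balls, and giving the remaining balls a spare label. If all the counts are even, the resulting distribution is $m$-grained. If the $N$ random counts are all odd, it is far from $m$-grained. We therefore want an even random variable $U$ and an odd random variable $V$ that share $d\approx\ln m$ moments, have constant mean, and are bounded by $O(d^2)$.

#### Matching the moments

Lagrange interpolation assigns weights of alternating sign to any finite set of points. The positive and negative parts have the same low-order moments. We use the points
$$0,\ 1,\ 2,\ 3,\ 6,\ 11,\ 18,\ \dots,\ d^2+2,$$
that is, $0$, $1$ and the numbers $k^2+2$. These alternate between even and odd, so splitting by sign is the same as splitting by parity. The weight of $k^2+2$ has a closed form and is $O(k^{-4})$ times the weight of $2$, which bounds the mean.

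In [2], the points include the roots of a Chebyshev polynomial rounded to the grid, and the effect of the rounding on the weights must be estimated. Our points are integers from the start, so this step disappears.

#### Indistinguishability

Changing one count from $U$ to $V$ affects only $O(d^2)$ balls. A tester with at most $m/(8\ln m)$ samples is very unlikely to draw from these balls more than $d$ times. Once we condition on which draws hit them, and there are at most $d$, the acceptance probability is a polynomial of degree at most $d$ in the count. Such a polynomial has the same expectation under $U$ and $V$. Summing over the $N$ labels finishes the proof.

This argument works with a fixed number of samples and with true probability distributions. It replaces both the bound on Poisson mixtures [2, Lemma 1.9] and the reduction that accompanies it [2, Theorem 2.1].

### 1.2 Related work

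Goldreich [3] raised the problem of testing grainedness. The proof in [2] is the only earlier proof of the $\Omega(m/\log m)$ bound that we know of. As noted there, the bound is tight for constant $\varepsilon$ by work of Valiant and Valiant (see [10]), and it yields a lower bound for uniformity testing in the Huge Object model through a reduction of Goldreich and Ron [5].

Moment matching was developed by Raskhodnikova, Ron, Shpilka and Smith [8], Valiant [11], and Wu and Yang [12]. The use of independent coordinates and of Lagrange weights split by sign follows [1, 2]. So does the contrast between even and odd multiples of $1/(2m)$, which is used in [2].

Interpolating at perfect squares is an idea from Špalek's dual polynomial for OR [9], which builds on ideas of Buhrman and Szegedy. His points are the squares together with $2$, and our evaluation of the weights is essentially the calculation in [9, Lemmas 4 and 5]. What we add is the choice of shifted squares with two extra points. This makes the parities alternate and improves the decay from $k^{-2}$ to $k^{-4}$, and we need both properties.

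Kayal, Magniez, Sen and Szabó [7] recently proved quantum query lower bounds from matching moments with a similar outline. They change one multiplicity at a time, view the acceptance probability as a polynomial, and control overflow by Hoeffding's inequality. They lower the degree by Taylor truncation, whereas for samples it suffices to condition. The resulting Lemma 2.2 is a fixed-sample-size counterpart of the Poisson mixture bound in [12]. It rests on the classical fact that a mixture of $j$ coin tosses depends only on the first $j$ moments of the bias.

### 1.3 Preliminaries

We use two textbook facts, with the convention $0^0=1$.

▶ **Fact 1.3** (Lagrange interpolation)**.** *For a finite set $R\subset\mathbb R$ and an integer $0\le t\le|R|-2$,*
$$\sum_{r\in R}\frac{r^t}{\prod_{r'\in R\setminus\{r\}}(r-r')}=0 .$$

The left side is the coefficient of $z^{|R|-1}$ in the polynomial that interpolates $z^t$ on $R$, and that polynomial is $z^t$ itself.

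▶ **Fact 1.4** (Hoeffding [6])**.** *If $S$ is a sum of at most $N$ independent random variables with values in $[0,M]$, then $\Pr[S\ge\mathbb E[S]+\lambda]\le\exp(-2\lambda^2/(NM^2))$ for all $\lambda>0$.*

#### Organization

Section 2 turns matching moments into a lower bound. Section 3 constructs $U$ and $V$ and completes the proof of Theorem 1.1. Section 4 proves Theorem 1.2, and Section 5 lists open questions.

## 2 From matching moments to a lower bound

For $d\ge1$, call $(U,V)$ a *$(d,M)$-pair* if $U$ and $V$ are random variables with values in $\{0,\dots,M\}$, $U$ is always even, $V$ is always odd, and $\mathbb E[U^t]=\mathbb E[V^t]$ for $0\le t\le d$.

▶ **Theorem 2.1.** *Let $(U,V)$ be a $(d,M)$-pair with $M\le m/2$. Let $1\le N<n$ be an integer with $N\,\mathbb E[U]\le m$, and let $\varepsilon<N/(4m)$. If an $\varepsilon$-tester for $m$-grainedness over $[n]$ takes $s$ samples, then*
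$$N\left(\frac{esM}{2md}\right)^d+(N+1)\exp\left(-\frac{m^2}{2NM^2}\right)\ \ge\ \frac13. \tag{1}$$

Fix such a tester. For $x\in\{0,\dots,M\}^N$ with $\sum_jx_j\le2m$, consider an urn of $2m$ balls in which $x_j$ balls have label $j$, for each $j\in[N]$, and all other balls have label $n$. Let $D_x$ be the distribution of the label of a uniformly random ball, and let $a(x)$ be the probability that the tester accepts $D_x$. If $\sum_jx_j>2m$, set $a(x)=0$.

We first bound the effect of changing one coordinate.

▶ **Lemma 2.2.** *Fix $i\in[N]$ and values $(x_j)_{j\ne i}$ whose sum is at most $2m-M$. Let $f(y)$ be the value of $a(x)$ when $x_i=y$. Then*
$$\big|\mathbb E[f(U)]-\mathbb E[f(V)]\big|\le\delta:=\left(\frac{esM}{2md}\right)^d .$$

**Proof.** At least $M$ balls are not used by the labels in $[N]\setminus\{i\}$. Mark $M$ of them. We obtain the urn with $x_i=y$ by giving label $i$ to $y$ marked balls and label $n$ to the other $M-y$. The labels of the unmarked balls then do not depend on $y$.

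Let $J\subseteq[s]$ be the set of draws that hit a marked ball. Its distribution does not depend on $y$. Given $J$, each draw in $J$ independently has label $i$ with probability $y/M$, and label $n$ otherwise. The conditional acceptance probability is therefore
$$f_J(y)=\sum_{I\subseteq J}c_{I,J}\left(\frac yM\right)^{|I|}\left(1-\frac yM\right)^{|J|-|I|},$$
where $c_{I,J}$ is the acceptance probability given $J$ and given that label $i$ appears exactly at the draws in $I$. The numbers $c_{I,J}$ do not depend on $y$, so $f_J$ is a polynomial of degree at most $|J|$.

For each fixed $J$, the difference $|\mathbb E[f_J(U)]-\mathbb E[f_J(V)]|$ is thus $0$ if $|J|\le d$, and it is at most $1$ in any case. Averaging over $J$ and taking a union bound gives
$$\big|\mathbb E[f(U)]-\mathbb E[f(V)]\big|\le\Pr[|J|\ge d]\le\binom sd\left(\frac M{2m}\right)^d\le\delta,$$
where we used $\binom sd\le(es/d)^d$. ◀

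**Proof of Theorem 2.1.** Take independent copies $U_1,\dots,U_N$ of $U$ and $V_1,\dots,V_N$ of $V$, and define
$$H_i=\mathbb E\big[a(V_1,\dots,V_i,U_{i+1},\dots,U_N)\big],\qquad 0\le i\le N.$$
Since $\mathbb E[V]=\mathbb E[U]$, a sum of at most $N$ of these copies has mean at most $m$. By Fact 1.4, it exceeds $3m/2$ with probability at most $\eta:=\exp(-m^2/(2NM^2))$.

Consider $x$ with $\sum_jx_j\le2m$. If all the $x_j$ are even, then every label has an even number of balls, so $D_x$ is $m$-grained. Hence $H_0\ge\frac23(1-\eta)\ge\frac23-\eta$.

If all the $x_j$ are odd, then each of $D_x(1),\dots,D_x(N)$ is at least $1/(2m)$ away from every multiple of $1/m$. So $D_x$ is at distance at least $N/(4m)>\varepsilon$ from every $m$-grained distribution. Hence $H_N\le\frac13$.

To compare $H_{i-1}$ and $H_i$, condition on all coordinates other than the $i$-th. Except with probability at most $\eta$, their sum is at most $3m/2\le2m-M$, and Lemma 2.2 applies. Thus $H_{i-1}-H_i\le\delta+\eta$. Summing over $i$,
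$$\tfrac13-\eta\le H_0-H_N\le N(\delta+\eta),$$
which is (1). ◀

## 3 The $\Omega(m/\log m)$ lower bound (Proof of Theorem 1.1)

It remains to supply a suitable pair.

▶ **Lemma 3.1.** *For every integer $d\ge1$, there is a $(d,\,d^2+2)$-pair $(U,V)$ with $\mathbb E[U]\le4$.*

### 3.1 Construction of $U$ and $V$

**Proof of Lemma 3.1.** Let
$$R=\{0,1\}\cup\{k^2+2:0\le k\le d\},\qquad w(r)=\prod_{r'\in R\setminus\{r\}}\frac1{|r-r'|}\quad(r\in R).$$

*Moments.* As $r$ runs through the $d+3$ elements of $R$ in increasing order, the sign of $\prod_{r'\ne r}(r-r')$ alternates. So does the parity of $r$, because $k^2+2\equiv k\pmod2$. Fact 1.3 therefore gives
$$\sum_{r\in R\text{ even}}w(r)\,r^t=\sum_{r\in R\text{ odd}}w(r)\,r^t\qquad(0\le t\le d). \tag{2}$$
Let $Z$ be the common value for $t=0$. Set $\Pr[U=r]=w(r)/Z$ for even $r\in R$, and $\Pr[V=r]=w(r)/Z$ for odd $r\in R$. By (2), $(U,V)$ is a $(d,\,d^2+2)$-pair.

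*Mean.* We have $Z\ge w(2)=1/(2\,d!^2)$. For $1\le k\le d$, with $j$ ranging over $\{0,\dots,d\}\setminus\{k\}$,
$$\prod_j|k^2-j^2|=\prod_j|k-j|\cdot\prod_j(k+j)=k!\,(d-k)!\cdot\frac{(d+k)!}{2\,k!}\ \ge\ \frac{d!^2}2,$$
since $(d-k)!\,(d+k)!\ge d!^2$. The points $0$ and $1$ contribute the further factors $k^2+2$ and $k^2+1$ to $1/w(k^2+2)$. Hence
$$\frac{w(k^2+2)}Z\le\frac4{(k^2+2)(k^2+1)} .$$
The values $0$ and $2$ contribute at most $2$ to $\mathbb E[U]$, so
$$\mathbb E[U]\le2+\sum_{k=2,4,6,\dots}\frac4{k^2}=2+\frac{\pi^2}6<4. \qquad ◀$$

For example, when $d=2$, the variable $U$ takes the values $0,2,6$ with probabilities $\frac{10}{56},\frac{45}{56},\frac1{56}$, and $V$ takes the values $1,3$ with probabilities $\frac{36}{56},\frac{20}{56}$.

### 3.2 Putting it together

**Proof of Theorem 1.1.** Let $m$ be large, and set
$$d=\lceil\ln m\rceil,\qquad M=d^2+2\le2d^2,\qquad N=\min(n-1,\lfloor m/4\rfloor).$$
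The pair from Lemma 3.1 satisfies the hypotheses of Theorem 2.1. Suppose that an $\varepsilon$-tester takes $s\le m/(8\ln m)$ samples. Since $e^2<8$, for large $m$ we have
$$\frac{esM}{2md}\le\frac{ed}{8\ln m}\le\frac1e .$$
The first term of (1) is then at most $Ne^{-d}\le N/m\le1/4$. The second is at most $m\exp(-2m/M^2)$, which tends to $0$ because $M=O(\log^2m)$. This contradicts (1) once $m$ exceeds an absolute constant $m_0$, which we take to be at least $16$.

For the second assertion, let $n\ge2m_0$. If $m_0\le m\le Cn$, then $n-1>m/(5C)$ and $\lfloor m/4\rfloor>m/5$, so the first assertion covers every $\varepsilon\le1/(20C)$. If $2\le m<m_0$, it suffices to note that at least one sample is needed: a point mass is $m$-grained, while the uniform distribution on $[n]$ is at distance at least $1-m/n>1/2$ from every $m$-grained distribution. ◀

## 4 Dependence on $\varepsilon$ (Proof of Theorem 1.2)

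This section is not needed for Theorem 1.1. The idea is to add independent copies of the construction.

▶ **Lemma 4.1.** *For all integers $d,L\ge1$, there is an $(Ld,\,L(d^2+2))$-pair $(U',V')$ with $\mathbb E[U']\le4L$.*

**Proof.** Let $X$ be the equal mixture of the variables $U$ and $V$ from Lemma 3.1, so that $\mathbb E[(-1)^XX^t]=0$ for $0\le t\le d$. Let $S=X_1+\dots+X_L$ be a sum of independent copies of $X$. For $0\le t\le Ld$, every monomial in the expansion of $S^t$ has exponent at most $d$ in some $X_j$. By independence, $\mathbb E[(-1)^SS^t]=0$.

The case $t=0$ shows that $S$ is even with probability $1/2$. Let $U'$ and $V'$ be $S$ conditioned on being even and odd, respectively. They have the same first $Ld$ moments, and their common mean is $\mathbb E[S]\le4L$. ◀

**Proof of Theorem 1.2.** Set
$$L=\lfloor1/(20\varepsilon)\rfloor,\qquad d=\lceil(\ln m)/L\rceil,\qquad M=L(d^2+2),\qquad N=\lfloor m/(4L)\rfloor .$$
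Then $1/(40\varepsilon)\le L\le(\ln m)/20$. It follows that $\ln m\le Ld\le1.05\ln m$ and $M\le2Ld^2=O(\log^2m)$. For large $m$ we also have $N/(4m)>1/(20L)\ge\varepsilon$. So Theorem 2.1 applies to the pair from Lemma 4.1, with $Ld$ in place of $d$.

If $s\le Lm/(8\ln m)$, then
$$\frac{esM}{2mLd}\le\frac{eLd}{8\ln m}\le\frac{1.05\,e}8<\frac1e .$$
As in Section 3.2, the left side of (1) is then at most $1/4+o(1)$, a contradiction for large $m$. Hence $s>Lm/(8\ln m)\ge m/(320\,\varepsilon\ln m)$. ◀

## 5 Conclusion and open problems

The $\Omega(m/\log m)$ bound of [2] follows from Lagrange interpolation on shifted squares and a hybrid argument. Two questions about the distance parameter remain, both for $n\ge m$.

- **(i)** Is the bound of Theorem 1.2 tight in its range $1/\ln m\le\varepsilon\le1/20$? We do not prove a matching upper bound.
- **(ii)** What is the sample complexity for $\varepsilon<1/\ln m$? There, Theorem 1.2 gives only $\Omega(m)$, by monotonicity in $\varepsilon$.

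## References

1. Clément L. Canonne, Ilias Diakonikolas, Daniel M. Kane, and Sihan Liu. Nearly-tight bounds for testing histogram distributions. In *NeurIPS*, 2022. arXiv:2207.06596.
2. Clément L. Canonne, Sayantan Sen, and Joy Qiping Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. In *ITCS*, LIPIcs 325, article 26, 2025. Full version: ECCC TR24-196.
3. Oded Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC TR16-015, 2016.
4. Oded Goldreich and Dana Ron. A lower bound on the complexity of testing grained distributions. *Computational Complexity*, 32(2), article 11, 2023.
5. Oded Goldreich and Dana Ron. Testing distributions of huge objects. *TheoretiCS*, 2023.
6. Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
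7. Chandrima Kayal, Frédéric Magniez, Sayantan Sen, and Dániel Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.
8. Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3):813–842, 2009.
9. Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
10. Gregory Valiant and Paul Valiant. Estimating the unseen: improved estimators for entropy and other properties. *Journal of the ACM*, 64(6), 2017.
11. Paul Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6):1927–1968, 2011.
12. Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2):857–883, 2019.
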